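\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb R}
\newcommand{\T}{^\top}
\newcommand{\cU}{\mathcal U}
\newcommand{\cB}{\mathcal B}
\newcommand{\pO}{\textup{(O)}}
\newcommand{\pQ}{\textup{(O$_2$)}}
\newcommand{\pI}{\textup{(I)}}
\newcommand{\seeproof}[1]{\noindent\textit{Proof.} See Appendix~\ref{#1}.\par}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\grad}{grad}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\title{Closure of Represented Gradient Flows\\ from One Bracket and One Shear}
\author{Claude}
\date{Autonomous unpublished manuscript}

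\begin{document}
\maketitle

\begin{abstract}
Gradient flow in the parameters of a model moves its representation through a
mobility matrix, which may or may not be a function of the representation
alone. Tao recently classified the initializations of a wide two-factor model
at which one such function serves every loss. For general models of constant
rank, Tao also showed in most regimes that this closure is equivalent to a
metric on a level set of conservation laws. We give shorter proofs of both
theorems. For the classification, three time derivatives along the flow of a
quadratic loss give a first-order condition at the initialization. Two matrix
entries and one commutator turn it into the identity $CJC=\lambda C+\mu J$ for
the joint Gram matrix. No orbit, dimension count or width reduction is used,
and convex quadratic losses turn out to suffice as tests. For the general
equivalence, a single shear construction replaces the separate analytic,
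high-rank and planar arguments. It also covers the case left open, smooth
representations of rank two with Lie rank at least four.
\end{abstract}

\section{Introduction}
Let $\phi:\Omega\to\R^d$ be smooth on an open set $\Omega\subset\R^D$. When a
loss $f$ on $\R^d$ is minimized by gradient flow in the parameter $\theta$,
the pair $\theta$ and $z=\phi(\theta)$ obeys
\begin{equation}\label{eq:flow}
 \dot\theta=-D\phi(\theta)\T\grad f(z),\qquad
 \dot z=-M(\theta)\grad f(z),\qquad M=D\phi\,D\phi\T .
\end{equation}
The second equation closes if the mobility $M(\theta)$ can be read off from
$z$. Marcotte, Peyr\'e, and Gribonval~\cite{intrinsic} formalized this
requirement for a fixed initialization and all losses at once.

Tao~\cite{tao} proves two main theorems about it. The first
\cite[Theorem~3.1]{tao} lists the initializations of $\phi(U,V)=UV\T$, with wide
factors of full row rank, at which closure holds. The second
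\cite[Theorem~4.2]{tao} derives from closure an identity on a whole level set of
conservation laws, for analytic $\phi$ and for smooth $\phi$ in certain ranks.
We reprove both at full strength and assume no result of that paper.

The earlier classification first builds an open set of trajectory endpoints in
a group orbit, using a maximal-rank argument, smoothed controls and losses
defined in tubular coordinates. It then bounds the dimension of a Gram orbit,
reduces the width, and computes that dimension separately at minimal,
intermediate and full joint rank. We replace the endpoint construction by a
third derivative at time zero. We replace the dimension theory by one
calculation that never looks at the joint rank.

The earlier proof of the second theorem uses analytic continuation in one
regime, general position in a second, and curvature jets with rectangular loops
in a third. We use a shear of the representation space in all of them. A shear
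moves the end of an arc without creating self-intersections, and if it is thin
then its effect on the lift of the rest of the arc is negligible.

\paragraph{Results and reading guide.}
Theorem~\ref{thm:class} is the classification, with two further equivalent
conditions: closure for convex quadratic losses, and one quadratic matrix
identity. Its proof occupies Appendices~\ref{app:common} and~\ref{app:matrix}.
Theorem~\ref{thm:bridge} is the general equivalence, with no restriction on the
two constant ranks. It settles the case left open in
\cite[Remark~4.11]{tao} and is proved in Appendix~\ref{app:bridge}. The two
proofs share only Lemma~\ref{lem:smooth}. Section~\ref{sec:related} records
which steps are borrowed.

\section{Problem Setting and Definitions}
Throughout, $\theta_0\in\Omega$ is fixed, $z_0=\phi(\theta_0)$, and a
trajectory is a forward solution of \eqref{eq:flow} starting at $\theta_0$.
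Properties \pO{} and \pI{} below are those of \cite{intrinsic}, in the local
form used in \cite{tao}.

\begin{definition}[Ordinary closure]
Property \pO{} asks for a neighborhood $\cU$ of $\theta_0$ and a map
$K:\R^d\to\R^{d\times d}$, of no prescribed regularity, with the following
property. For each $f\in\mathcal C^2(\R^d)$, the trajectory satisfies
$M(\theta(t))=K(\phi(\theta(t)))$ until it first leaves $\cU$.
Property \pQ{} asks the same only for convex polynomials $f$ of degree at most
two.
\end{definition}

\begin{definition}[Invariant-level metric]
A conservation law is a $\mathcal C^1$ function $h_j$, defined near $\theta_0$,
with $D\phi\,\grad h_j=0$. Property \pI{} asks for finitely many such laws
$h=(h_j)$ and a $\mathcal C^1$ map $\overline K:\R^d\to\R^{d\times d}$ such that
$M(\theta)=\overline K(\phi(\theta))$ at all $\theta$ near $\theta_0$ with
$h(\theta)=h(\theta_0)$.
\end{definition}

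Conservation laws are constant on trajectories, so
$\pI\Rightarrow\pO\Rightarrow\pQ$.

For the rest of this section, let $D\phi$ have constant rank $q>0$ near
$\theta_0$. Choose $q$ coordinates of $\phi-z_0$ whose gradients are independent
at $\theta_0$, and collect them in a map $\pi$ with values in $\R^q$. By the
constant-rank theorem, near $\theta_0$ we have
\[
 \phi=\iota\circ\pi\ \text{ with $\iota$ smooth},\qquad
 \im D\pi\T=\im D\phi\T .
\]
Any loss on $\R^q$, applied to $\pi$, is also a loss of $\phi$.

\begin{lemma}[The closing map can be taken smooth]\label{lem:smooth}
In \pO{} or \pQ{}, after shrinking $\cU$, one may take $K$ smooth on $\R^d$.
\end{lemma}
\seeproof{pf:smooth}

We always make this choice. The defect
\[
 R=M-K\circ\phi
\]
is then smooth, and it vanishes along each tested trajectory up to its exit from
$\cU$. Let $Y_g=-D\phi\T g$ be the vector field of the linear loss
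$\langle g,z\rangle$. Vector fields act on $R$ as derivations, and
$[X,Y]=XY-YX$.

\begin{lemma}[Quadratic losses detect first brackets]\label{lem:bracket}
Under \pQ{}, $Y_gR(\theta_0)=0$ and $[Y_g,Y_{g'}]R(\theta_0)=0$ for all
$g,g'\in\R^d$.
\end{lemma}
\seeproof{pf:bracket}

\section{Classification for two-factor representations}
Let $U\in\R^{n\times r}$ and $V\in\R^{m\times r}$, and give all matrix spaces the
Frobenius inner product. We keep the notation of \cite{tao}:
\[
 N=n+m,\quad J=\diag(I_n,-I_m),\quad
 F=\begin{bmatrix}U\\V\end{bmatrix},\quad
 C=FF\T=\begin{bmatrix}A&Z\\Z\T&B\end{bmatrix},\quad S=F\T JF .
\]
The representation is $\phi(F)=Z=UV\T$. For $G\in\R^{n\times m}$,
differentiation gives
\[
 Y_G(F)=-H_GF,\qquad H_G=\begin{bmatrix}0&G\\G\T&0\end{bmatrix},\qquad
 M_F[G]=AG+GB .
\]
Since $H_GJ+JH_G=0$, the entries of $S$ are conservation laws. A subscript $0$
marks values at the initialization $F_0$.

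\begin{theorem}[Initialization classification]\label{thm:class}
Let $n,m\ge1$, $\rank U_0=n$ and $\rank V_0=m$. Write $L_0=\max(n,m)$ and
$s=\rank F_0$. The following are equivalent:
\begin{enumerate}
\item[\textup{(a)}] property \pQ{};
\item[\textup{(b)}] property \pO{};
\item[\textup{(c)}] property \pI{}, in the space of all width-$r$ factors;
\item[\textup{(d)}] for some $\lambda,\mu\in\R$, the matrix $C=C_0$ satisfies
\begin{equation}\label{eq:rel}
 CJC=\lambda C+\mu J;
\end{equation}
\item[\textup{(e)}] one of two mutually exclusive conditions holds:
\begin{align}
 &s=L_0\ \text{ and }\ C_0JC_0=\lambda C_0\ \text{ for some }\lambda\in\R;
   \label{eq:min}\\
 &s=N\ \text{ and $JC_0$ has eigenvalues $a>0$ ($n$ times) and $-b<0$ ($m$ times)}.
   \label{eq:full}
\end{align}
\end{enumerate}
In particular closure fails when $L_0<s<N$. In \eqref{eq:min} one has
$\lambda>0$ if $n>m$ and $\lambda<0$ if $n<m$, while every real $\lambda$ occurs
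if $n=m$. When the conditions hold, the mobility on the level $S=S_0$ near $F_0$
is
\begin{equation}\label{eq:K}
 K_\sigma(Z)[G]=\sqrt{\sigma^2I_n+ZZ\T}\,G+G\sqrt{\sigma^2I_m+Z\T Z},
\end{equation}
with $\sigma=|\lambda|/2$ under \eqref{eq:min} and $\sigma=(a+b)/2$ under
\eqref{eq:full}. If $\sigma=0$, then $Z_0$ is square and invertible, and
\eqref{eq:K} is extended from a neighborhood of $Z_0$ by a cutoff.
\end{theorem}

The equivalence of (b), (c) and (e), with the accompanying statements, is
\cite[Theorem~3.1]{tao}. The assumption $r>L_0$ made there is not needed.

\subsection{Necessity of the quadratic identity}
Take skew-symmetric $P\in\R^{n\times n}$ and $Q\in\R^{m\times m}$, take any $G$,
and put $T=\diag(P,Q)+H_G$. The variation $\delta F=TF$ changes the blocks of
$C$ by
\begin{equation}\label{eq:var}
\begin{aligned}
 \delta A&=PA-AP+GZ\T+ZG\T,\\
 \delta B&=QB-BQ+G\T Z+Z\T G,\\
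 \delta Z&=AG+GB+PZ-ZQ .
\end{aligned}
\end{equation}
Call $C$ \emph{rigid} if, for all such $(P,Q,G)$, the equation $\delta Z=0$
implies $\delta A=0$ and $\delta B=0$.

\begin{lemma}[Closure gives rigidity]\label{lem:rigid}
Under the rank assumptions of Theorem~\ref{thm:class}, \pQ{} implies that $C_0$
is rigid.
\end{lemma}
\seeproof{pf:rigid}

\begin{lemma}[Rigidity gives the identity]\label{lem:algebra}
If $A$ and $B$ are positive definite and $C$ is rigid, then \eqref{eq:rel} holds
for some $\lambda,\mu\in\R$.
\end{lemma}
\seeproof{pf:algebra}

\subsection{Solutions of the identity and their mobility}
Both lemmas here keep the rank assumptions of Theorem~\ref{thm:class}.

\begin{lemma}[The two families]\label{lem:cases}
Conditions \textup{(d)} and \textup{(e)} are equivalent, with $\mu=0$ under
\eqref{eq:min} and $(\lambda,\mu)=(a-b,ab)$ under \eqref{eq:full}. Under
\eqref{eq:min}, $\lambda\ge0$ implies $s=n\ge m$, and $\lambda\le0$ implies
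$s=m\ge n$.
\end{lemma}
\seeproof{pf:cases}

\begin{lemma}[The identity persists on the level]\label{lem:level}
Assume \textup{(e)}. Every $F$ near $F_0$ with $S=S_0$ satisfies \eqref{eq:rel}
with the same $\lambda$ and $\mu$, and has $M_F=K_\sigma(Z)$.
\end{lemma}
\seeproof{pf:level}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:class}.} See Appendix~\ref{pf:class}.

\section{From closure to a local metric in every constant rank}
We return to a general $\phi$. Its Lie rank at $\theta$ is the dimension of the
space spanned at $\theta$ by the fields $\grad\phi_j$ and their iterated
brackets.

\begin{theorem}[Closure is equivalent to a local metric]\label{thm:bridge}
Let $\phi$ be smooth, and suppose that $q=\rank D\phi$ and the Lie rank $p$ are
constant near $\theta_0$. Then \pO{} and \pI{} are equivalent. When they hold,
$h$ and $\overline K$ can be chosen smooth.
\end{theorem}

This contains \cite[Theorem~4.2]{tao}, which requires $\phi$ to be analytic when
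$q=2$ and $p\ge4$.

\subsection{Paths with a clock}
Assume \pO{} and $q>0$. Fix an open ball $\cB$ of center $\theta_0$ and small
radius $\rho$, with closure in $\cU$. On $\cB$ define
\[
 X_i=D\pi\T(D\pi\,D\pi\T)^{-1}e_i,\qquad 1\le i\le q,
\]
so that $D\pi\,X_i=e_i$. Extend these fields smoothly to $\R^D$ with compact
support, and let $\Lambda$ bound their norms. Their flows are written
$e^{\ell X_i}$.

A \emph{path} is a smooth map $w:[0,1]\to\R^q$ with $w(0)=0$. Its lift
$\theta_w$ and its radius are defined by
\[
 \theta_w'=\sum_j w_j'\,X_j(\theta_w),\quad \theta_w(0)=\theta_0,\qquad
 \rad(w)=\max_t\|\theta_w(t)-\theta_0\| .
\]
If $\rad(w)<\rho$, then $\pi\circ\theta_w=w$. A \emph{clock} for $w$ is a smooth
function $\tau:\R^q\to\R$ with $\tau(w(t))=t$ on $[0,1]$. For example, a segment
$w(t)=ta$ with $a\ne0$ has a linear clock.

\begin{lemma}[A clock produces a loss]\label{lem:clock}
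If $w$ has a clock and $\rad(w)<\rho$, then $\theta_w$ is the trajectory of a
smooth global loss. Hence $R(\theta_w(1))=0$.
\end{lemma}
\seeproof{pf:clock}

\subsection{Moving an endpoint by a shear}
We cannot simply append a segment to a path, since the result might cross
itself and so have no clock. The next lemma obtains the same lifted endpoint in
the limit.

\begin{lemma}[Thin shears]\label{lem:shear}
Let $w$ be a path with a clock, let $1\le i\le q$, and let $\ell\in\R$. Suppose
$w_j(1)\ne0$ for some $j\ne i$. For small $\delta>0$ there are paths $w^\delta$
with clocks such that $w^\delta(1)=w(1)+\ell e_i$ and, as $\delta\to0$,
\[
 \theta_{w^\delta}(1)\longrightarrow e^{\ell X_i}\theta_w(1),\qquad
 \limsup\rad(w^\delta)\le\rad(w)+\Lambda|\ell| .
\]
\end{lemma}
\seeproof{pf:shear}

The last ingredient is the local Chow--Rashevskii theorem
\cite[Section~3.2]{abb}.

\begin{lemma}[Chow--Rashevskii]\label{lem:chow}
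Let $X_1,\dots,X_q$ be smooth fields on a manifold $L$ that, together with their
iterated brackets, span every tangent space. For $\theta_0\in L$ and
$\varepsilon>0$, the points
\begin{equation}\label{eq:word}
 e^{\ell_kX_{i_k}}\cdots e^{\ell_1X_{i_1}}\theta_0,\qquad k\ge0,
\end{equation}
with $\sum_\nu|\ell_\nu|<\varepsilon$ form a neighborhood of $\theta_0$ in $L$.
\end{lemma}
\seeproof{pf:chow}

\medskip
\noindent\textit{Proof of Theorem~\ref{thm:bridge}.} See Appendix~\ref{pf:bridge}.

\section{Related Work}\label{sec:related}
\paragraph{The two theorems.}
Both statements, apart from the extensions noted above, are due to
Tao~\cite{tao}, and we know of no other earlier proof of either. We retain
several ideas from that paper. Lemma~\ref{lem:smooth} and its proof follow its
Lemma~2.5. The trace argument in Lemma~\ref{lem:rigid} is from its Lemma~3.3.
Identity \eqref{eq:rel} and the extraction of square roots appear in its
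sufficiency proofs. Lemma~\ref{lem:clock} is a closed-form version of its
Lemma~2.3, and passing to limits of embedded arcs through a smooth $K$ is the
strategy of its Section~4. Its Proposition~4.9 shows that all derivatives of $R$
along the initial leaf vanish at $\theta_0$, by means of smoothed controls and
general smooth losses. The steps that shorten the proofs are the quadratic test
in Lemma~\ref{lem:bracket}, the calculation in Lemma~\ref{lem:algebra}, and the
shear in Lemma~\ref{lem:shear}.

\paragraph{Intrinsic dynamics and conservation laws.}
Marcotte, Peyr\'e, and Gribonval~\cite{intrinsic} obtain from a $\mathcal C^1$
invariant-level metric an inclusion of kernels, and they use it to show that
relaxed balance is necessary in certain two-factor configurations. Rigidity is a
condition of the same type, obtained here from trajectories alone. The Lie
algebra generated by the fields $Y_G$, and the Frobenius description of
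conservation laws, come from \cite{conservation}.

\paragraph{Square-root flows.}
Formula \eqref{eq:K} is known. It arises under scalar balance in
\cite{domine,intrinsic}. Zhang and Peyr\'e \cite[Proposition~E.2]{zhang} derive
it when $CJC$ is a positive multiple of $J$, which is the case $\lambda=0$,
$\mu>0$ of \eqref{eq:rel}.

\paragraph{Control theory and topology.}
The change of variable in Lemma~\ref{lem:shear} is the variation formula for
flows \cite[Chapter~2]{as}, also familiar as the Goh transformation. The
underlying picture is the finger move of low-dimensional topology, combined with
the fact that parallel transport ignores a retraced segment. Our proof of
Lemma~\ref{lem:chow} is the standard one, as in Krener~\cite{krener}.

\section{Discussion and Limitations}
Quadratic tests are enough for two factors because the fields $Y_G$ and their
first brackets already span the generated Lie algebra. Degree two cannot be
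lowered, since linear losses alone always admit closure at a submersion
\cite[Proposition~6.1]{tao}. We do not claim that \pQ{} implies \pI{} for a
general representation. The losses used for Theorem~\ref{thm:bridge} are smooth
but need not be convex, and we do not bound their derivatives as the shears
become thin.

As in \cite{tao}, the classification assumes that each factor has full row
rank, and the general theorem assumes locally constant ranks. All statements
concern exact closure in continuous time.

\paragraph{Use of AI-assisted tools.}
An AI system produced the arguments and the text. They have not been checked by
a human referee or a proof assistant.

\appendix

\section{Proofs of the local tests}\label{app:common}

\subsection{Proof of Lemma~\ref{lem:smooth}}\label{pf:smooth}
\begin{proof}
Shrink $\cU$ so that $\phi=\iota\circ\pi$ on it. For small $g\in\R^q$, the
trajectory of the affine loss $\langle g,\pi\rangle$ stays in $\cU$ up to time
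one. Its position $E(g)$ at that time is smooth in $g$, and
$DE(0)=-D\pi(\theta_0)\T$. So $\pi\circ E$ has an invertible differential at $0$.
Put $\xi=E\circ(\pi\circ E)^{-1}$. For $v$ near $0$, the point $\xi(v)$ lies on a
tested trajectory and $\phi(\xi(v))=\iota(v)$. Hence
$K(\iota(v))=M(\xi(v))$.

Multiplying $M\circ\xi$ by a cutoff equal to one near $0$ gives a smooth map $k$
on $\R^q$ with $K\circ\phi=k\circ\pi$ near $\theta_0$. Since $\pi$ is an affine
function of $\phi$, the right side is a globally smooth function of $\phi$. It
can replace $K$ on a smaller neighborhood.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:bracket}}\label{pf:bracket}
\begin{proof}
If $X$ is the vector field of a tested loss, then $R$ vanishes along its
trajectory, so $X^kR(\theta_0)=0$ for all $k$. Write $Y=Y_g$ and $Y'=Y_{g'}$.
Linear losses give $YR=Y'R=Y^3R=0$ at $\theta_0$. The convex quadratic loss
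$\langle g,z\rangle+\tfrac12\langle g',z-z_0\rangle^2$ has the field
\[
 X=Y+\psi Y',\qquad \psi=\langle g',\phi-z_0\rangle .
\]
Since $\psi$ and $Y'R$ vanish at $\theta_0$, the Leibniz rule gives
\[
 0=X^3R=Y^3R+(Y\psi)\,(2YY'R+Y'YR)\qquad\text{at }\theta_0 .
\]
Here $Y\psi(\theta_0)=-\langle g',M(\theta_0)g\rangle$, which is symmetric in $g$
and $g'$. Exchange $g$ and $g'$ and subtract to get
\[
 \langle g',M(\theta_0)g\rangle\,[Y,Y']R(\theta_0)=0 .
\]
As $M(\theta_0)\ne0$, the first factor is nonzero for a dense set of pairs
$(g,g')$. The second is bilinear in $(g,g')$, so it vanishes for all pairs.
\end{proof}

\section{Proofs of the matrix classification}\label{app:matrix}
We write $E_{ij}$ for matrix units of the appropriate size.

\subsection{Proof of Lemma~\ref{lem:rigid}}\label{pf:rigid}
\begin{proof}
Since $A_0$ and $B_0$ are positive definite, so is $M_{F_0}$. Thus $\phi$ is a
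submersion near $F_0$, and Lemma~\ref{lem:bracket} applies. We have
\[
 [Y_G,Y_{G'}](F)=\diag\bigl(G'G\T-G{G'}\T,\ {G'}\T G-G\T G'\bigr)F .
\]
Two matrix units $G,G'$ in the same column give $\diag(E_{ik}-E_{ki},0)F$. Two in
the same row give $\diag(0,E_{jl}-E_{lj})F$. By linearity, $DR(F_0)[TF_0]=0$ for
every $T=\diag(P,Q)+H_G$.

Suppose $\delta Z=0$. Then $K\circ\phi$ has zero derivative in the direction
$TF_0$, and therefore so does $M$. This says that $\delta A\,W+W\,\delta B=0$ for
all $W\in\R^{n\times m}$. Taking $W$ of rank one shows that $\delta A=cI_n$ and
$\delta B=-cI_m$ for a scalar $c$. By \eqref{eq:var},
$\tr\delta A=\tr\delta B$, so $c=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:algebra}}\label{pf:algebra}
\begin{proof}
In blocks, \eqref{eq:rel} reads
\begin{equation}\label{eq:blocks}
 AZ-ZB=\lambda Z,\qquad A^2-\lambda A-ZZ\T=\mu I,\qquad
 B^2+\lambda B-Z\T Z=\mu I .
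\end{equation}
Orthogonal changes of basis in $\R^n$ and $\R^m$ preserve both the hypothesis
and the conclusion. So let $A=\diag(\alpha_i)$, $B=\diag(\beta_j)$ and
$Z=(z_{ij})$, and put $c_{ij}=1/(\alpha_i+\beta_j)$.

\emph{The off-diagonal block.} For any $P$ and $Q$, the choice
$G_{ij}=c_{ij}(ZQ-PZ)_{ij}$ makes $\delta Z=0$. Fix indices $i,k\le n$ and
$j,l\le m$, not necessarily distinct, and set
\[
 x=z_{ij}z_{kl}(c_{kj}-c_{il}),\qquad y=z_{il}z_{kj}(c_{kl}-c_{ij}) .
\]
Substitution in \eqref{eq:var} gives
\[
\begin{aligned}
 P=E_{ik}-E_{ki},\ Q=0&:\qquad(\delta B)_{jl}=y+x,\\
 P=0,\ Q=E_{jl}-E_{lj}&:\qquad(\delta A)_{ik}=y-x .
\end{aligned}
\]
Both entries vanish by rigidity, so $x=0$. Thus
$\alpha_i-\beta_j=\alpha_k-\beta_l$ whenever $z_{ij}$ and $z_{kl}$ are nonzero.
Let $\lambda$ be this common value, or let $\lambda=\alpha_1-\beta_1$ if $Z=0$.
Then $AZ-ZB=\lambda Z$.

\emph{The diagonal blocks.} For any skew-symmetric $W\in\R^{n\times n}$, take
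\[
 P=AW+WA-\lambda W,\qquad Q=0,\qquad G=-WZ .
\]
Then $\delta Z=W(AZ-ZB-\lambda Z)=0$, and so
\[
 0=\delta A=W(A^2-\lambda A-ZZ\T)-(A^2-\lambda A-ZZ\T)W .
\]
A symmetric matrix that commutes with all skew-symmetric matrices is scalar.
Hence $A^2-\lambda A-ZZ\T=\mu I$ for some $\mu$. Exchanging the two blocks gives
$B^2+\lambda B-Z\T Z=\mu'I$ for some $\mu'$.

Finally, $(A^2-\lambda A)Z=AZB=Z(B^2+\lambda B)$ shows that $\mu Z=\mu'Z$. So
$\mu=\mu'$ if $Z\ne0$. If $Z=0$, both numbers equal $\alpha_1\beta_1$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:cases}}\label{pf:cases}
\begin{proof}
Write $C=C_0$, and note that $s\ge L_0$.

Suppose $s=N$. Then $JC$ is similar to $C^{1/2}JC^{1/2}$, so it is
diagonalizable with $n$ positive and $m$ negative eigenvalues. Identity
\eqref{eq:rel} says that $(JC)^2=\lambda JC+\mu I$. This holds for some
$\lambda,\mu$ exactly when there are only two eigenvalues $a$ and $-b$, and then
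$(\lambda,\mu)=(a-b,ab)$.

Suppose $s<N$ and \eqref{eq:rel} holds. Applying it to a nonzero vector of
$\ker C$ gives $\mu=0$. Hence $(Cx)\T J(Cx)=\lambda\,x\T Cx$ for all $x$. If
$\lambda\ge0$, the form $J$ is nonnegative on $\im C$. That subspace then meets
$\{0\}\times\R^m$ only at zero, so $s\le n$ and therefore $s=n\ge m$. In the same
way $\lambda\le0$ gives $s=m\ge n$. Thus \eqref{eq:min} holds. Conversely,
\eqref{eq:min} gives \eqref{eq:rel} with $\mu=0$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:level}}\label{pf:level}
\begin{proof}
Let $F$ lie on the level $S=S_0$, so close to $F_0$ that $A$ and $B$ are positive
definite and $\rank F\ge s$.

Under \eqref{eq:full}, use
\[
 F\T J\,(CJC-\lambda C-\mu J)\,JF=S^3-\lambda S^2-\mu S .
\]
The right side vanishes at $F_0$, hence on the level. Since $JF$ maps onto
$\R^N$, identity \eqref{eq:rel} follows.

Under \eqref{eq:min}, it suffices to show $FS_0=\lambda F$, because
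$CJC=FS_0F\T$. The matrix $C_0J-\lambda I$ annihilates $\im C_0=\im F_0$, so
$F_0S_0=\lambda F_0$ and $S_0^2=\lambda S_0$. If $\lambda=0$, then $S_0=0$ and the
claim is clear. If $\lambda>0$, then $S_0=\lambda\Pi$ for an orthogonal
projection $\Pi$. Since $F_0\Pi=F_0$, its rank is at least $s=n$. On the level,
$U\T U=\lambda\Pi+V\T V$, so $\ker U=\ker\Pi\cap\ker V$. But
$\dim\ker U=r-n\ge\dim\ker\Pi$. Thus $\ker\Pi=\ker U\subset\ker V$, which gives
$F\Pi=F$ as required. For $\lambda<0$, exchange $U$ and $V$.

In both cases $\mu\ge0$ and $\sigma^2=\mu+\lambda^2/4$, and \eqref{eq:blocks}
gives
\begin{equation}\label{eq:squares}
 (A-\tfrac\lambda2I)^2=\sigma^2I+ZZ\T,\qquad
 (B+\tfrac\lambda2I)^2=\sigma^2I+Z\T Z .
\end{equation}
Each eigenvalue $\alpha>0$ of $A$ has $\alpha(\alpha-\lambda)\ge0$ by
\eqref{eq:blocks}, so $\alpha>\lambda/2$. Hence $A-\frac\lambda2I$ is positive
definite, and likewise $B+\frac\lambda2I$. They are therefore the square roots
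in \eqref{eq:K}, and the shifts cancel in $AG+GB$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}\label{pf:class}
\begin{proof}
The implications (c)$\Rightarrow$(b)$\Rightarrow$(a) hold for every
representation. Lemmas~\ref{lem:rigid} and~\ref{lem:algebra} give
(a)$\Rightarrow$(d). Lemma~\ref{lem:cases} gives (d)$\Leftrightarrow$(e) and the
sign restrictions. The two cases are exclusive because $L_0<N$.

Assume (e) and take the entries of $S$ as conservation laws. By
Lemma~\ref{lem:level}, $M_F=K_\sigma(Z)$ on their level near $F_0$. The square
root is smooth on positive definite matrices, so $K_\sigma$ is globally smooth
when $\sigma>0$. When $\sigma=0$, \eqref{eq:squares} shows that $Z_0$ is square
and invertible. Then $K_\sigma$ is smooth near $Z_0$, and we multiply it by a
cutoff. This proves (c).

For $n=m$ and any $\lambda$, choose $u,v>0$ with $u^2-v^2=\lambda$. The factors
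$U_0=u[\,I_n\ 0\,]$ and $V_0=v[\,I_n\ 0\,]$ satisfy \eqref{eq:min}.
\end{proof}

\section{Proofs of the general equivalence}\label{app:bridge}

\subsection{Proof of Lemma~\ref{lem:clock}}\label{pf:clock}
\begin{proof}
Put $g(t)=-(D\pi\,D\pi\T)^{-1}(\theta_w(t))\,w'(t)$, so that
$\theta_w'=-D\pi\T g$. Extend $w$ and $g$ smoothly to $\R$ in any way. With
$\tau=\tau(v)$, define on $\R^q$
\[
 f(v)=\int_0^{\tau}\langle g(t),w'(t)\rangle\,dt
      +\langle g(\tau),\,v-w(\tau)\rangle .
\]
Then $\grad f(v)=g(\tau)+\langle g'(\tau),v-w(\tau)\rangle\grad\tau$. At
$v=w(t)$ with $t\in[0,1]$, this equals $g(t)$. So $\theta_w$ is the trajectory of
$f\circ\pi$. It stays in $\cU$, and \pO{} applies.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:shear}}\label{pf:shear}
\begin{proof}
Let $v^\perp$ denote $v\in\R^q$ with its $i$th coordinate set to zero. Fix a
smooth compactly supported $\chi:\R^q\to[0,1]$ with $\chi(0)=1$, and define
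\[
 \Psi_\delta(v)=v+\ell\,\chi\!\left(\frac{(v-w(1))^\perp}{\delta}\right)e_i,
 \qquad w^\delta=\Psi_\delta\circ w=w+u_\delta e_i .
\]
The shear $\Psi_\delta$ is a diffeomorphism, inverted by changing the sign of
$\ell$. So $\tau\circ\Psi_\delta^{-1}$ is a clock for $w^\delta$. We have
$|u_\delta|\le|\ell|$ and $u_\delta(1)=\ell$. Since $w(1)^\perp\ne0$, also
$u_\delta(0)=0$ for small $\delta$.

Define $\eta_\delta$ by $\theta_{w^\delta}(t)=e^{u_\delta(t)X_i}\eta_\delta(t)$.
On differentiating, the terms containing $u_\delta'$ cancel and leave
\[
 \eta_\delta'=\sum_jw_j'\,X_j^{u_\delta(t)}(\eta_\delta),\qquad
 \eta_\delta(0)=\theta_0,
\]
where $X_j^u$ is the pullback of $X_j$ by $e^{uX_i}$. These fields are uniformly
bounded for $|u|\le|\ell|$, and they satisfy $X_j^0=X_j$ and $X_i^u=X_i$. So
$\eta_\delta$ solves the equation of $\theta_w$ up to an error of norm at most
\[
 c\,\|w'(t)^\perp\|\,\mathbf 1_{\{u_\delta(t)\ne0\}},
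\]
with $c$ independent of $\delta$.

This bound tends to zero at each $t$ with $w(t)^\perp\ne w(1)^\perp$, and it is
zero when $w'(t)^\perp=0$. Each remaining time is an isolated solution of
$w(t)^\perp=w(1)^\perp$, so there are at most countably many. By dominated
convergence the error tends to zero in $L^1$, and by Gronwall's inequality
$\eta_\delta\to\theta_w$ uniformly. Both conclusions follow, because
$u_\delta(1)=\ell$ and $e^{u_\delta X_i}$ moves each point by at most
$\Lambda|\ell|$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:chow}}\label{pf:chow}
\begin{proof}
Let $p=\dim L>0$, and call $\sum_\nu|\ell_\nu|$ the length of \eqref{eq:word}.
Starting from $\Sigma_0=\{\theta_0\}$, we build embedded submanifolds $\Sigma_j$
of dimension $j$ whose points have the form \eqref{eq:word} with length at most
$j\varepsilon/(3p)$. If $j<p$, some $X_i$ fails to be tangent to $\Sigma_j$ at
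some point, since otherwise all brackets would be tangent too. Flowing a small
piece of $\Sigma_j$ around that point along $X_i$ for short times gives
$\Sigma_{j+1}$.

The set $\Sigma_p$ is open. Choose one of its points and undo the flows that
lead to it. This local diffeomorphism sends an open subset of $\Sigma_p$ onto a
neighborhood of $\theta_0$, all of whose points are reached with length at most
$2\varepsilon/3$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bridge}}\label{pf:bridge}
\begin{proof}
Only $\pO\Rightarrow\pI$ needs proof. If $q=0$, then $M=0$ near $\theta_0$, and
we take $h$ constant and $\overline K=0$. Let $q>0$.

We claim that $R$ vanishes at every point \eqref{eq:word} with
$\Lambda\sum_\nu|\ell_\nu|<\rho$. If $q=1$, such a point is either $\theta_0$ or
the lifted endpoint of the segment $t\mapsto t\sum_\nu\ell_\nu$, and
Lemma~\ref{lem:clock} applies.

If $q\ge2$, choose $a\in\R^q$ so that no coordinate of
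$a+\sum_{\nu\le\kappa}\ell_\nu e_{i_\nu}$ vanishes, for $0\le\kappa\le k$. This
excludes only finitely many hyperplanes. Take $a$ so small that the segment
$w(t)=ta$ has $\rad(w)+\Lambda\sum_\nu|\ell_\nu|<\rho$. Apply
Lemma~\ref{lem:shear} successively with $(i_1,\ell_1),\dots,(i_k,\ell_k)$. Its
hypothesis holds at each step, because the paths end exactly at the partial sums
above. With each $\delta$ small enough, we obtain paths with clocks and radius
less than $\rho$ whose lifted endpoints are arbitrarily close to
\[
 e^{\ell_kX_{i_k}}\cdots e^{\ell_1X_{i_1}}\theta_w(1).
\]
By Lemma~\ref{lem:clock} and continuity, $R$ vanishes at this point. Letting
$a\to0$ proves the claim.

The distribution generated by the fields $\grad\phi_j$ is involutive and has
constant rank $p$. The Frobenius theorem gives smooth conservation laws $h$ near
$\theta_0$ whose level $L=\{h=h(\theta_0)\}$ is an embedded integral manifold of
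dimension $p$. If $p=D$, take $h$ constant. Choose $\cB$ inside the domain of
$h$. On $\cB$ the $X_i$ and the $\grad\phi_j$ are smooth linear combinations of
one another, so they generate the same distribution. By the claim and
Lemma~\ref{lem:chow}, applied on $L\cap\cB$, the defect $R$ vanishes on a
neighborhood of $\theta_0$ in $L$. This is \pI{}, with $\overline K$ the smooth
map of Lemma~\ref{lem:smooth}.
\end{proof}

\end{document}
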